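\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\QQ}{{\bf Q}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\DP}{\textnormal{DP}}
\newcommand{\LP}{\textnormal{LP}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Competition Breaks the Square-Root Barrier in\\ Multi-Unit Combinatorial Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with $k$ units of one item loses a fraction of order $1/\sqrt{k}$ against a prophet. Cruz-Ossa, Perez-Salazar and Verdugo recently showed that $1\%$ more buyers make this loss exponentially small. We determine what a small amount of competition achieves in general markets. There are arbitrarily many items, each with supply $k$. Buyers are drawn independently from a known distribution and have arbitrary values for bundles of at most $s$ items. The prophet observes $n$ buyers and the seller observes $(1+\delta)n$, where $\delta\in(0,1]$. For every $s\geq2$ and large $n$, we prove that the worst-case loss of the optimal online algorithm is
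\[
\min\left\{\frac{1}{\sqrt{k}},\ \frac{\sqrt{s}}{\delta k}\right\}
\]
up to a factor $O(\ln s)$. For fixed $s\geq 2$, a $1\%$ increase in demand therefore reduces the loss from $\Theta(1/\sqrt{k})$ to $\Theta(1/k)$, with no non-degeneracy or regularity assumption. The $(1-\varepsilon)$-competition complexity is then $1+\Theta(1/(\varepsilon k))$ for $\varepsilon$ between the orders $1/k$ and $1/\sqrt{k}$. In contrast with the single-item case, prices that do not react to sales can lose $\Omega(1/\sqrt{k})$ however many buyers are added. Our main tool is an online procedure that keeps each of a sequence of independent bounded vectors with a prescribed probability, and holds their sum near its mean with an error independent of the dimension and of the length of the sequence.
\end{abstract}

\section{Introduction}

Bulow and Klemperer~\cite{BK96} showed that one more bidder can be worth more than the best auction design. Competition complexity turns this comparison into a quantity: the number of additional buyers with which a restricted mechanism catches up with a benchmark. In prophet inequalities, the restriction is that buyers are served online, and the benchmark is the best allocation in hindsight~\cite{BCDV24,BCDEFV25}.

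Cruz-Ossa, Perez-Salazar and Verdugo~\cite{CPV26} studied this question for $k$ units of a single item and independent and identically distributed (i.i.d.)\ buyers. They found a phase transition. When the seller and the prophet face equally many buyers, the best static price loses about $1/\sqrt{2\pi k}$ of the prophet's value. When the seller faces $1\%$ more buyers, the same price loses only $\exp(-\Theta(k))$. They concluded that a slightly larger market can matter more than a more sophisticated mechanism.

Most applications of online allocation involve several resources. An itinerary uses several flights, a hotel stay uses several nights, and a bidder in a combinatorial auction compares many bundles. For bundles of bounded size, the worst-case loss is again of order $1/\sqrt{k}$~\cite{KRTV18,AG19}. A large literature in revenue management improves this rate, but with constants that depend on the instance or under conditions on the distribution (see Section~\ref{sec:related}). The single-item phase transition suggests a different route: \emph{does a small increase in demand break the square-root barrier in every market? If so, do simple prices still suffice?}

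The single-item argument does not extend. With one item, excess demand exhausts the supply, and nothing more is needed. With bundles, the first item to sell out strands the remaining units of its complements. Different items' sales drift apart by about $\sqrt{k}$ units however fast the buyers arrive.

\paragraph{Our contribution.} We answer both questions. Suppose that bundles contain at most $s$ items and that the seller observes a fraction $\delta\in(0,1]$ of additional i.i.d.\ buyers. We show that an online algorithm loses only $O(\sqrt{s}\ln(2s)/(\delta k))$. The bound holds for every distribution and every number of items, and against the fluid relaxation of the prophet. For example, if values are at most one and $k=\rho n$, the additive gap to the fluid value for $n$ buyers is $O(\sqrt{s}\ln(2s)/(\delta\rho))$, uniformly over $n$ and over distributions. A version with an additional logarithmic factor in $k$ holds for non-identical buyers in any fixed order.

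For $s\geq2$ we prove a lower bound of $\Omega(\min\{1/\sqrt{k},\sqrt{s}/(\delta k)\})$ for every online algorithm. This determines the trade-off in all three parameters up to a factor $O(\ln s)$. In particular, the exponential decay of the single-item case disappears as soon as two items can be bundled. Finally, with three items and bundles of size two, every schedule of prices fixed in advance loses $\Omega(1/\sqrt{k})$ at any level of competition. Thus, once buyers want bundles, the barrier is broken by competition and adaptivity together, and by neither alone.

\subsection{Problem Formulation}

There are $d$ items, each with an integer supply $k\geq1$. A buyer is a finite menu of \emph{options} $(v,a)$, which always includes $(0,0)$. Here $v\geq0$ is a value and $a\in[0,1]^d$ is a consumption vector with at most $s$ nonzero coordinates. An allocation gives one option to each buyer, and it is feasible if the total consumption of each item is at most $k$. Binary vectors describe combinatorial auctions with arbitrary values for bundles of size at most $s$. General vectors describe online packing programs. Unequal supplies, all at least $k$, reduce to this model by rescaling coordinates. A buyer is \emph{single-minded} if she has at most one nonzero option.

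Let $\calF_s$ be the class of distributions over such menus, for all $d$, under which the largest value in the menu has positive and finite expectation. For $F\in\calF_s$, let $\OPT_{n,k}(F)$ be the expected maximum value of a feasible allocation to $n$ independent buyers. An online algorithm knows $F$, observes $m$ independent buyers one at a time, and irrevocably assigns an option to each. Let $\DP_{m,k}(F)$ be the optimal online value, which is non-decreasing in $m$. As usual, this value is attained by dynamic bundle prices: each available bundle is priced at the decrease in continuation value caused by its sale. The worst-case \emph{loss} and the \emph{$(1-\varepsilon)$-competition complexity} are
\[
L_{k,s}(m,n)=\sup_{F\in\calF_s}\left(1-\frac{\DP_{m,k}(F)}{\OPT_{n,k}(F)}\right),
\qquad
\beta_{k,s}(\varepsilon)=\limsup_{n\to\infty}\ \inf\left\{\frac mn: L_{k,s}(m,n)\leq\varepsilon\right\}.
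\]
We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual vector norms. For a real random variable $Y$, we write $\|Y\|_p=(\EE|Y|^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize.

\subsection{Technical Overview of Our Results}

Let $\theta=n/m$. The fluid relaxation for $n$ buyers selects an option for each arriving buyer. If we accept each of the $m$ selected options with probability $\theta$, we collect the fluid value and respect the supply in expectation. Independent coins leave fluctuations of order $\sqrt{k}$. The additional buyers give us room to raise or lower each acceptance probability by $1-\theta$, and we use this room to cancel the fluctuations. In Section~\ref{sec:thinning}, we show that this can be done while accepting every option with probability exactly $\theta$ (Theorem~\ref{thm:thinning}).

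The proof has two steps. First, a coupling expresses the fluctuation as an average of processes driven by Gaussian noise, up to a small error. Second, we stabilize such a process with bounded corrections (Lemma~\ref{lem:cascade}). Linear feedback would do so, but it occasionally demands a correction that is too large. We pass the excess to a second, slower feedback loop, pass the excess of that loop to a third, and so on. A Gaussian Poincar\'e-type inequality shows that the successive excesses decay geometrically.

In Section~\ref{sec:upper}, we derive the guarantees for i.i.d.\ buyers (Theorem~\ref{thm:upper}) and for non-identical buyers (Theorem~\ref{thm:nonidentical}). In Section~\ref{sec:lower}, we prove the lower bound (Theorem~\ref{thm:lower}). It uses rare buyers who are profitable only in complementary pairs. If about $\nu^2$ of them arrive, competition adds $\delta\nu^2$, while the lack of foresight costs a multiple of $\nu$. We take $\nu$ of order $1/\delta$ and combine about $s$ such markets through a Hadamard matrix. We then deduce the competition complexity (Theorem~\ref{thm:cc}) and treat non-adaptive prices (Theorem~\ref{thm:static}). Table~\ref{tab:summary} compares the resulting rates.

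\begin{table}[htbp]
\centering
\begin{tabular}{l|cc}
\hline
 & $m=n$ & $m=(1+\delta)n$\\
\hline
One item, static price~\cite{CPV26} & $\Theta(1/\sqrt{k})$ & $\exp(-\Theta(k))$\\
Bundles, non-adaptive prices & $\Omega(1/\sqrt{k})$ & $\Omega(1/\sqrt{k})$\\
Bundles, optimal online algorithm & $\Theta(1/\sqrt{k})$ & $\Theta(1/k)$\\
\hline
\end{tabular}
\caption{Worst-case loss as a function of $k$, for fixed $s\geq2$, fixed $\delta\in(0,1]$ and large $n$.}
\label{tab:summary}
\end{table}

\subsection{Related Work}\label{sec:related}

Competition complexity was introduced for auctions by Eden et al.~\cite{EFFTW17}. Brustle et al.~\cite{BCDV24,BCDEFV25} studied it for single-selection prophet inequalities. The closest work to ours is~\cite{CPV26}, which characterizes it exactly for single-threshold algorithms with $k$ units of one item. For that same market, Kong and Murthy~\cite{KM26} study dynamic policies under extreme-value assumptions.

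Without additional buyers, Alaei~\cite{Ala14} obtains loss $O(1/\sqrt{k})$ for one item. Kesselheim et al.~\cite{KRTV18} obtain loss $O(\sqrt{\ln(2s)/k})$ for packing programs, even in the random-order model. Huang~\cite{Hua26} separates static and supply-based item prices from dynamic prices for non-identical buyers.

In network revenue management, constant regret is known for finitely many buyer types, with constants depending on the instance~\cite{JK12,AG19,BW20,VB21}. For continuous distributions, regret below the square-root rate is known under non-degeneracy or density conditions~\cite{LY22,Bra19,BKK22,JMZ22}. Some such dependence is unavoidable: Arlotto and Gurvich~\cite{AG19} obtain square-root regret from a three-point distribution with a rare middle type. The neutral buyers in our lower bound adapt that idea. Our upper bound changes the comparison, since the algorithm has more buyers than the benchmark, and in return it is uniform over distributions.

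Online thinning was used to reduce discrepancy by Dwivedi et al.~\cite{DFGR19}, who give an unbiased rule for uniform points in a cube. Smirnov and Vershynin~\cite{SV25} give a dimension-free rule for symmetric random steps, in terms of their $\ell_1$ norms. We need the Euclidean norm, steps that are not symmetric, and exact acceptance probabilities. Each of our feedback loops uses the linear drift of the self-balancing walk of Alweiss, Liu and Sawhney~\cite{ALS21}, whose analysis also compares a discrete walk with a Gaussian. For the different problem of choosing signs freely, Kulkarni, Reis and Rothvoss~\cite{KRR24} obtain bounds in every direction that do not depend on the horizon. Passing unresolved vectors to a further round appears in~\cite{SV25}, and sums of saturated linear feedbacks are classical in control theory~\cite{SSY94}. Hadamard matrices give the standard lower bound in discrepancy theory~\cite{Spe85}.

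\section{An Online Thinning Procedure}\label{sec:thinning}

This section proves the probabilistic result behind our algorithms.

\begin{theorem}\label{thm:thinning}
Let $\omega_1,\ldots,\omega_T$ be independent observations, and let $a_t\in\RR^d$ be a function of $\omega_t$ with $|a_t|\leq1$ and known law $\calD_t$. Let $\theta\in(0,1)$, $\eta=\min\{\theta,1-\theta\}$ and $p\geq2$. There is a randomized online algorithm that chooses $X_t\in\{0,1\}$ upon observing $a_t$, such that the following holds for every $t\leq T$:
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\PP[X_t=1\mid\omega_t]=\theta$.
\item The vector $Z_t=\sum_{\tau\leq t}(X_\tau a_\tau-\theta\,\EE[a_\tau])$ satisfies $\|\ip{z}{Z_t}\|_p\leq 810\,p/\eta$ for every unit vector $z$.
\end{enumerate}
Step $t$ uses at most $T$ samples from $\calD_t$ and $O(T^2d)$ arithmetic operations.
\end{theorem}

\paragraph{The cascade.} We first describe an auxiliary system with a parameter $b\in(0,1]$. For $\ell\geq1$, let
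\[
b_\ell=2^{-\ell}b,\qquad \alpha_\ell=\frac{b_\ell^2}{64p},\qquad \clip_\ell(w)=\max\{-b_\ell,\min\{w,b_\ell\}\}.
\]
The state is a sequence $x=(x^1,x^2,\ldots)$ of vectors in $\RR^d$, all initially zero. The \emph{correction} in state $x$ and direction $a$ is
\[
u(x,a)=\sum_{\ell\geq1}\clip_\ell\big(\alpha_\ell\ip{a}{x^\ell}\big),\qquad\text{so that }|u(x,a)|\leq b.
\]
At time $t$, the cascade receives an input $(a_t,g_t)\in\RR^d\times\RR$. It sets $r_t^0=g_t$ and, for $\ell\geq1$,
\begin{equation}\label{eq:cascade}
w_t^\ell=\alpha_\ell\ip{a_t}{x_{t-1}^\ell},\qquad
r_t^\ell=w_t^\ell-\clip_\ell(w_t^\ell),\qquad
x_t^\ell=x_{t-1}^\ell+(r_t^{\ell-1}-w_t^\ell)\,a_t.
\end{equation}
By induction, $x_t^\ell=0$ for $\ell>t$, so all sums over $\ell$ are finite. The next lemma is proved in Section~\ref{sec:cascade-proof}.

\begin{lemma}\label{lem:cascade}
Suppose that $a_1,\ldots,a_T$ are deterministic with $|a_t|\leq1$, and that $g_1,\ldots,g_T$ are independent standard Gaussians. Then, for every $t\leq T$:
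\begin{enumerate}[label=\normalfont(\alph*)]
\item $\EE[u(x_{t-1},a)]=0$ for every $a\in\RR^d$.
\item $\big\|\sum_{\tau\leq t}\big(g_\tau-u(x_{\tau-1},a_\tau)\big)\ip{z}{a_\tau}\big\|_p\leq32\,p/b$ for every unit vector $z$.
\end{enumerate}
\end{lemma}

\paragraph{The algorithm.} We maintain $T$ copies of the cascade with $b=\eta/5$. Let $U_t^i(a)$ be five times the correction of copy $i$ in direction $a$ just before step $t$. Thus $|U_t^i(a)|\leq\eta$. Upon observing $a_t$, we proceed as follows.
\begin{enumerate}
\item Set $y_t=\theta-\frac1T\sum_{i=1}^TU_t^i(a_t)$. Let $X_t=1$ with probability $y_t$, and $X_t=0$ otherwise.
\item For each copy $i$, toss a fair coin. On heads, set
\[
a_t^i=a_t,\qquad h_t^i=2\theta-U_t^i(a_t)+2(X_t-y_t).
\]
On tails, draw a fresh sample $a_t^i\sim\calD_t$ and set $h_t^i=-2\theta+U_t^i(a_t^i)$.
\item For each copy $i$, draw a sign in $\{-1,1\}$ with mean $h_t^i/(5\sqrt{2/\pi})$. Let $g_t^i$ be this sign times the absolute value of a fresh standard Gaussian. Feed $(a_t^i,g_t^i)$ to copy $i$.
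\end{enumerate}
All draws use fresh independent randomness. The first step is valid because $y_t\in[\theta-\eta,\theta+\eta]\subseteq[0,1]$. On heads, $h_t^i=2X_t+2(\theta-y_t)-U_t^i(a_t)$. Hence in both cases $|h_t^i|\leq2+3\eta\leq3.5<5\sqrt{2/\pi}$, and the third step is valid too. Given everything before the third step, $5g_t^i$ has mean $h_t^i$.

\begin{proof}[Proof of Theorem~\ref{thm:thinning}]
Let $\calH_{t-1}$ be the history before step $t$, including all internal randomness. We first claim that, given $\calH_{t-1}$, the pair $(a_t^i,g_t^i)$ has law $\calD_t\otimes N(0,1)$. The vector $a_t^i$ has law $\calD_t$ on either side of the coin. Since $\EE[X_t-y_t\mid\calH_{t-1},\omega_t]=0$, every bounded measurable $\varphi$ satisfies
\[
\EE[\varphi(a_t^i)h_t^i\mid\calH_{t-1}]
=\frac12\int\varphi(a)\big(2\theta-U_t^i(a)\big)\,d\calD_t(a)+\frac12\int\varphi(a)\big(U_t^i(a)-2\theta\big)\,d\calD_t(a)=0.
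\]
So the sign of $g_t^i$ is uniform given $\calH_{t-1}$ and $a_t^i$, which proves the claim. Consequently, for each fixed $i$, the numbers $g_1^i,\ldots,g_T^i$ are independent standard Gaussians, independent of $a_1^i,\ldots,a_T^i$. We may therefore apply Lemma~\ref{lem:cascade} to each copy separately, conditionally on its vectors.

By Lemma~\ref{lem:cascade}(a), $\EE[U_t^i(a)]=0$ for every $a$. Since $\omega_t$ is independent of $\calH_{t-1}$, we get $\EE[y_t\mid\omega_t]=\theta$. This proves (a).

For (b), let $\Delta_t^i=(5g_t^i-U_t^i(a_t^i))\,a_t^i$, and let $\calG_t$ be generated by $\calH_{t-1}$, $\omega_t$ and $X_t$. Averaging over the two sides of the coin gives
\[
\EE[\Delta_t^i\mid\calG_t]=\EE\big[(h_t^i-U_t^i(a_t^i))\,a_t^i\mid\calG_t\big]
=\big(\theta-U_t^i(a_t)+X_t-y_t\big)a_t-\theta\,\EE[a_t].
\]
By the definition of $y_t$, the average of the right-hand side over $i$ is $X_ta_t-\theta\,\EE[a_t]$. With $M_t^i=\Delta_t^i-\EE[\Delta_t^i\mid\calG_t]$, we obtain
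\begin{equation}\label{eq:decomposition}
Z_t=\frac1T\sum_{i=1}^T\sum_{\tau\leq t}\Delta_\tau^i-\frac1T\sum_{\tau\leq t}\sum_{i=1}^TM_\tau^i.
\end{equation}
Fix a unit vector $z$. By Lemma~\ref{lem:cascade}(b) and the triangle inequality, the first term contributes at most $5\cdot32p/b=800p/\eta$ to $\|\ip{z}{Z_t}\|_p$.

Given $\calG_\tau$, the vectors $M_\tau^1,\ldots,M_\tau^T$ are independent and centered. Thus the variables $\ip{z}{M_\tau^i}$, ordered first by $\tau$ and then by $i$, are martingale differences. Each has $L^p$ norm at most $2(5\sqrt p+\eta)\leq11\sqrt p$, because a standard Gaussian has $L^p$ norm at most $\sqrt p$. For $p\geq2$, martingale differences $Y_j$ satisfy $\|\sum_jY_j\|_p^2\leq(p-1)\sum_j\|Y_j\|_p^2$; see~\cite{Rio09}. There are at most $T^2$ terms, so the second term of~\eqref{eq:decomposition} contributes at most $11p\leq10p/\eta$. This proves (b). The running time follows because each copy has at most $T$ nonzero levels.
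\end{proof}

\subsection{Proof of Lemma~\ref{lem:cascade}}\label{sec:cascade-proof}

For fixed vectors $a_t$, level $\ell$ of the cascade is a deterministic linear system with input $r^{\ell-1}=(r_t^{\ell-1})_{t\leq T}$. We start with an energy inequality for such a system.

\begin{proposition}\label{prop:energy}
Let $\alpha\in(0,1]$ and $r\in\RR^T$. Define $\xi_0=0$, $w_t=\alpha\ip{a_t}{\xi_{t-1}}$ and $\xi_t=\xi_{t-1}+(r_t-w_t)a_t$. Then the linear map $r\mapsto w$ has operator norm at most $1$, and each linear map $r\mapsto\xi_t$ has operator norm at most $\alpha^{-1/2}$.
\end{proposition}
\begin{proof}
Since $\alpha|a_t|^2\leq1$, we have
\[
\alpha|\xi_t|^2-\alpha|\xi_{t-1}|^2=2(r_t-w_t)w_t+\alpha|a_t|^2(r_t-w_t)^2\leq r_t^2-w_t^2.
\]
Summing gives $\alpha|\xi_t|^2+\sum_{\tau\leq t}w_\tau^2\leq|r|^2$, which implies both claims.
\end{proof}

We also use the Maurey--Pisier inequality~\cite{Pis86}. If $g$ is a standard Gaussian vector in $\RR^T$, $f:\RR^T\to\RR$ is Lipschitz and $p\geq2$, then
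\begin{equation}\label{eq:pisier}
\|f(g)-\EE f(g)\|_p\leq\frac\pi2\,\|g_1\|_p\,\big\||\nabla f(g)|\big\|_p\leq2\sqrt p\,\big\||\nabla f(g)|\big\|_p.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Every operation in~\eqref{eq:cascade} is odd, so $x_t^\ell$, $w_t^\ell$ and $r_t^\ell$ are odd functions of $g=(g_1,\ldots,g_T)$. The same holds for the bounded function $u(x_{t-1},a)$, which proves (a).

The scalar map $w\mapsto w-\clip_\ell(w)$ is $1$-Lipschitz. By Proposition~\ref{prop:energy} and induction on $\ell$, the maps $g\mapsto w^\ell$ and $g\mapsto r^\ell$ from $\RR^T$ to $\RR^T$ are $1$-Lipschitz. Define
\[
\rho_\ell=\sup_{\gamma\in\RR^T,\ |\gamma|=1}\|\ip{\gamma}{r^\ell}\|_p,\qquad\text{so that }\rho_0\leq\sqrt p.
\]
If $|z|\leq1$, Proposition~\ref{prop:energy} shows that $\ip{z}{x_t^\ell}$ is the inner product of $r^{\ell-1}$ with a deterministic vector of norm at most $\alpha_\ell^{-1/2}$. Hence
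\begin{equation}\label{eq:level}
\|\ip{z}{x_t^\ell}\|_p\leq\rho_{\ell-1}/\sqrt{\alpha_\ell}.
\end{equation}
Applying this at time $t-1$ with $z=a_t$ gives $\|w_t^\ell\|_p\leq\sqrt{\alpha_\ell}\,\rho_{\ell-1}$. By Markov's inequality,
\begin{equation}\label{eq:saturation}
\PP[|w_t^\ell|\geq b_\ell]\leq\left(\frac{\sqrt{\alpha_\ell}\,\rho_{\ell-1}}{b_\ell}\right)^p=\left(\frac{\rho_{\ell-1}}{8\sqrt p}\right)^p.
\end{equation}

We now show that $\rho_\ell\leq\rho_{\ell-1}/4$. Fix a unit vector $\gamma$ and let $f(g)=\ip{\gamma}{r^\ell(g)}$. This function is Lipschitz and odd, so it has mean zero. Consider a point $g$ at which $f$ is differentiable. If $|w_t^\ell(g)|<b_\ell$, then $r_t^\ell$ vanishes in a neighborhood of $g$. Only the other coordinates contribute to $f$ near $g$, and $r^\ell$ is $1$-Lipschitz. Therefore
\[
|\nabla f(g)|^2\leq\sum_{t=1}^T\gamma_t^2\,\mathbf 1\{|w_t^\ell(g)|\geq b_\ell\}\leq1.
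\]
Since $p\geq2$, it follows that $\EE|\nabla f|^p\leq\EE|\nabla f|^2\leq\max_t\PP[|w_t^\ell|\geq b_\ell]$. Combining~\eqref{eq:pisier} and~\eqref{eq:saturation}, we get $\|f\|_p\leq\rho_{\ell-1}/4$. Thus $\rho_\ell\leq4^{-\ell}\sqrt p$.

Finally, $\sum_{\ell\geq1}(r_t^{\ell-1}-w_t^\ell)=g_t-\sum_{\ell\geq1}\clip_\ell(w_t^\ell)=g_t-u(x_{t-1},a_t)$. The sum in (b) therefore equals $\sum_{\ell\geq1}\ip{z}{x_t^\ell}$. By~\eqref{eq:level}, its $L^p$ norm is at most
\[
\sum_{\ell\geq1}4^{-(\ell-1)}\sqrt p\cdot\frac{8\sqrt p\,2^\ell}{b}=\frac{32p}{b}.\qedhere
\]
\end{proof}

\section{Approximating the Prophet via Thinning}\label{sec:upper}

A \emph{selection rule} picks one option $(v,a)$ from a buyer's menu, possibly at random. The fluid relaxation is
\[
\LP_{n,k}(F)=\sup\big\{n\,\EE[v]:\ n\,\EE[a_j]\leq k\text{ for every item }j\big\},
\]
where the supremum is over selection rules. It is standard that $\LP_{n,k}(F)\geq\OPT_{n,k}(F)$. Indeed, insert the buyer at a uniformly random position among $n-1$ independent samples, and select the option that the prophet gives her. This rule is feasible and has objective value $\OPT_{n,k}(F)$.

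\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $s,k,n\geq1$ and $m=(1+\delta)n$ be integers, with $\delta\in(0,1]$. Then every $F\in\calF_s$ satisfies
\[
\DP_{m,k}(F)\geq\left(1-C\min\left\{\sqrt{\frac{\ln(2s)}{k}},\ \frac{\sqrt s\,\ln(2s)}{\delta k}\right\}\right)\LP_{n,k}(F).
\]
\end{theorem}

The first term is the known rate without competition, and it is valid for $m=n$ as well. We include its short proof for completeness.

\begin{proof}
Fix a feasible selection rule, and let $\omega_t=(v_t,a_t)$ be the option it selects for buyer $t$. Write $\bar v=\EE[v_t]$. Let $\theta=n/m$, so that $\eta=1-\theta\geq\delta/2$. Let $p=\max\{2,\ln s\}$, so that $s^{1/p}\leq e$ and $p\leq3\ln(2s)$.

Run the algorithm of Theorem~\ref{thm:thinning} on the vectors $a_t/\sqrt s$. Give buyer $t$ her selected option if $X_t=1$ and the option fits in the remaining supply. Otherwise give her $(0,0)$. The thinning procedure runs in the same way whether or not the options fit. The vector $Z_t=\sum_{\tau\leq t}(X_\tau a_\tau-\theta\,\EE[a_\tau])$ satisfies
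\begin{equation}\label{eq:Lambda}
\|Z_{t,j}\|_p\leq\Lambda:=1620\,p\sqrt s/\delta\qquad\text{for all }t\text{ and }j.
\end{equation}

Let $E_t$ be the event that $a_t$ does not fit. On this event, more than $k-1$ units of some item $j$ in the support of $a_t$ have been used. Since $\theta\,\EE[a_{\tau,j}]\leq k/m$, the amount used is at most $(t-1)k/m+Z_{t-1,j}$. Hence $E_t$ implies
\[
1+\max_{j:\,a_{t,j}>0}|Z_{t-1,j}|>\frac{k(m-t+1)}{m}.
\]
The vector $Z_{t-1}$ is independent of $\omega_t$. Given $\omega_t$, the maximum is over at most $s$ fixed coordinates, so its $L^p$ norm is at most $s^{1/p}\Lambda\leq e\Lambda$. The left-hand side thus has conditional $L^2$ norm at most $B=1+e\Lambda$. By Markov's inequality,
\[
\PP[E_t\mid\omega_t]\leq\min\left\{1,\left(\frac{Bm}{k(m-t+1)}\right)^2\right\}.
\]
The sum of these bounds over $t$ is at most $\int_0^\infty\min\{1,(Bm/(kx))^2\}\,dx=2Bm/k$. By Theorem~\ref{thm:thinning}(a), the expected value of the algorithm is at least
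\[
\sum_{t=1}^m\EE[v_tX_t]-\sum_{t=1}^m\EE[v_t\mathbf 1_{E_t}]\geq n\bar v-\frac{2Bm}{k}\,\bar v\geq\left(1-\frac{4B}{k}\right)n\bar v.
\]
Taking the supremum over selection rules gives the second term of the minimum.

For the first term, use only $n$ buyers and repeat the argument with $\theta=1$ and $X_t=1$. Now $Z_{t,j}$ is a sum of independent centered variables in $[-1,1]$ with total variance at most $k$. Bernstein's inequality allows us to take $\Lambda=O(\sqrt{pk}+p)$. The loss is then $O(\sqrt{p/k})$ if $p\leq k$, and this bound is trivial if $p>k$.
\end{proof}

\paragraph{Structured bundles.} The factor $\sqrt s$ can be replaced by a factorization norm, a quantity closely related to hereditary discrepancy~\cite{MNT20}. Suppose that each consumption vector can be written as $a=K\phi(a)$, where the rows of the matrix $K$ have norm at most one and $|\phi(a)|\leq\Gamma$ for some $\Gamma\geq1$. Thinning the vectors $\phi(a_t)/\Gamma$ gives~\eqref{eq:Lambda} with $\Gamma$ in place of $\sqrt s$. For example, let the bundles be intervals of at most $s$ consecutive items, as in hotel bookings. Each bundle is a disjoint union of $O(\ln(2s))$ dyadic intervals of length at most $s$, and each item lies in $O(\ln(2s))$ such intervals. Hence $\Gamma=O(\ln(2s))$, and the loss is $O(\ln^2(2s)/(\delta k))$.

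\paragraph{Non-identical buyers.} Theorem~\ref{thm:thinning} does not require identical distributions. To model competition in this case, we give the prophet a random part of the market.

\begin{theorem}\label{thm:nonidentical}
Let $m$ independent buyers with known distributions $F_1,\ldots,F_m\in\calF_s$ over the same items arrive in a fixed order, and let $\delta\in(0,1]$. Let $I\subseteq\{1,\ldots,m\}$ be a random set of known law, independent of the menus, with $\PP[t\in I]\leq1/(1+\delta)$ for every $t$. Let $\OPT_I$ be the expected maximum value of a feasible allocation to the buyers in $I$. For an absolute constant $C$, some online algorithm on all $m$ buyers has expected value at least
\[
\left(1-\frac{C\sqrt s\,\ln(2sk)}{\delta k}\right)\OPT_I.
\]
\end{theorem}

For instance, the algorithm may observe $\ell+1$ independent copies of a market while the prophet observes $\ell$ copies, in the spirit of the block model of~\cite{BCDEFV25}. To see this, take $\delta=1/\ell$ and let $I$ omit one copy chosen uniformly at random.

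\begin{proof}
Let $\theta=1/(1+\delta)$, $p=2+\ln(sk)$, $\Lambda=1620\,p\sqrt s/\delta$ and $\kappa=(1+e\Lambda)/k$. We may assume $\kappa<1$, since otherwise the claim is trivial for large $C$. Given the menu of buyer $t$, select each nonzero option $o$ with probability
\[
\frac{1-\kappa}{\theta}\,\PP[\,t\in I\text{ and the prophet gives }o\text{ to }t\mid\text{menu of }t\,],
\]
and select $(0,0)$ otherwise. These probabilities sum to at most one. The selected options $\omega_t=(v_t,a_t)$ are independent, and they satisfy $\theta\sum_t\EE[v_t]=(1-\kappa)\OPT_I$ and $\theta\sum_t\EE[a_{t,j}]\leq(1-\kappa)k$.

Run the algorithm from the previous proof. If $a_t$ does not fit, then $Z_{t-1,j}>\kappa k-1=e\Lambda$ for some $j$ in its support. Given $\omega_t$, this has probability at most $se^{-p}\leq1/k$. Since $\theta\geq1/2$, the expected value is at least
\[
(\theta-1/k)\sum_t\EE[v_t]\geq(1-2/k)(1-\kappa)\OPT_I.\qedhere
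\]
\end{proof}

\section{Lower Bounds and Competition Complexity}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight up to a factor $O(\ln s)$, even when the benchmark is the prophet instead of the fluid relaxation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $s\geq2$, $k\geq1$ and $\delta\in(0,1]$, and all sufficiently large $n$,
\[
L_{k,s}\big(\lceil(1+\delta)n\rceil,n\big)\geq c\min\left\{\frac1{\sqrt k},\ \frac{\sqrt s}{\delta k}\right\}.
\]
The bound holds with at most $s$ items, single-minded buyers and binary consumption vectors.
\end{theorem}

Before proving it, we record the consequence for competition complexity.

\begin{theorem}\label{thm:cc}
There are absolute constants $c,C>0$ such that, whenever $s\geq2$ and $C\sqrt s\ln(2s)/k\leq\varepsilon<c/\sqrt k$,
\[
1+\frac{c\sqrt s}{\varepsilon k}\leq\beta_{k,s}(\varepsilon)\leq1+\frac{C\sqrt s\,\ln(2s)}{\varepsilon k}.
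\]
\end{theorem}
\begin{proof}
Take $C\geq1$ from Theorem~\ref{thm:upper} and $c\leq1$ from Theorem~\ref{thm:lower}. For $\delta=C\sqrt s\ln(2s)/(\varepsilon k)\leq1$, Theorem~\ref{thm:upper} shows that $\lceil(1+\delta)n\rceil$ buyers give loss at most $\varepsilon$. Conversely, let $0<\delta<c\sqrt s/(\varepsilon k)$, which implies $\delta\leq1$. By Theorem~\ref{thm:lower} and monotonicity in $m$, the loss exceeds $\varepsilon$ for all large $n$ and all $m\leq(1+\delta)n$.
\end{proof}

\paragraph{The instance.} Let $q$ be a power of two, and let $H\in\{-1,1\}^{q\times q}$ satisfy $H^\top H=qI$. The $2q$ items are the pairs $(j,\sigma)$ with $j\in\{1,\ldots,q\}$ and $\sigma\in\{-1,1\}$. For each \emph{index} $i\in\{1,\ldots,q\}$ and each sign $\sigma$, let
\[
B_{i,\sigma}=\{(j,\sigma H_{ji}):1\leq j\leq q\}.
\]
The bundles $B_{i,+}$ and $B_{i,-}$ partition the items. Given $\lambda,\mu\geq0$ and large $n$, buyers are single-minded and of three kinds.
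\begin{itemize}
\item For each $(i,\sigma)$, with probability $\lambda/n$ the buyer is \emph{premium} and values $B_{i,\sigma}$ at $1+1/(2\sqrt q)$.
\item For each $(i,\sigma)$, with probability $\mu/n$ the buyer is \emph{neutral} and values $B_{i,\sigma}$ at $1$.
\item Otherwise, the buyer is \emph{common} and values the bundle of all items at $2$.
\end{itemize}
In an allocation, let $P_i$ be the number of premium buyers of index $i$ who are served. Let $D_i$ be the number of buyers who receive $B_{i,+}$ minus the number who receive $B_{i,-}$.

\begin{proposition}\label{prop:value}
The value of every feasible allocation is at most $3k$, and it is also at most
\[
2k+\frac1{2\sqrt q}\sum_{i=1}^q\big(P_i-2|D_i|\big).
\]
\end{proposition}
\begin{proof}
Suppose that $G$ common buyers and $N$ other buyers are served. The consumption of item $(j,\sigma)$ is $G+N/2+\sigma(HD)_j/2$. Hence $2G+N\leq2k-|HD|_\infty$. Moreover,
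\[
|HD|_\infty\geq|HD|/\sqrt q=|D|\geq|D|_1/\sqrt q.
\]
The value equals $2G+N+\sum_iP_i/(2\sqrt q)$, which gives the second bound. It is also at most $\frac32(2G+N)\leq3k$.
\end{proof}

A \emph{pair} of index $i$ consists of one buyer for $B_{i,+}$ and one for $B_{i,-}$, at least one of whom is premium. Let $P_i^*$ be the largest number of premium buyers covered by disjoint pairs of index $i$ among the prophet's $n$ buyers. Below, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and it is uniform over algorithms. The next lemma is proved in Section~\ref{sec:gap-proof}.

\begin{lemma}\label{lem:gap}
Let $c_0=2^{-25}$. For every $\delta\in(0,1]$, there are $\lambda\leq1/\delta^2$ and $\mu\geq0$ such that every online algorithm on $\lceil(1+\delta)n\rceil$ buyers satisfies, for every $i$,
\[
\EE[P_i^*]-\EE\big[P_i-2|D_i|\big]\geq c_0/\delta-o(1).
\]
Moreover, if $\mu=0$ and the algorithm observes at most $n/(6\lambda)$ buyers, then $\EE[P_i-2|D_i|]\leq0$.
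\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0=4/c_0$ and $m=\lceil(1+\delta)n\rceil$. First consider any power of two $q$ with $k\geq C_0q/\delta^2$, and take $\lambda,\mu$ from Lemma~\ref{lem:gap}. Let $A$ be the total number of premium buyers seen by the prophet.

The prophet forms the pairs defining $P_1^*,\ldots,P_q^*$. There are at most $A$ of them, and each uses one unit of every item. She discards pairs until at most $k$ remain, losing at most $2(A-k)_+$ premium buyers. She sells the remaining supply to common buyers, of whom there are at least $k$ with probability $1-o(1)$. Therefore
\[
\OPT_{n,k}\geq2k+\frac1{2\sqrt q}\Big(\sum_{i=1}^q\EE[P_i^*]-2\,\EE[(A-k)_+]\Big)-o(1).
\]
The variable $A$ has mean $2q\lambda\leq k/2$ and variance at most $2q\lambda$. The inequality $(x-y)_+\leq x^2/(4y)$ for $y>0$, applied with $x=A-\EE[A]$ and $y=k-\EE[A]$, gives $\EE[(A-k)_+]\leq q\lambda/k\leq c_0/4$. Proposition~\ref{prop:value} and Lemma~\ref{lem:gap} now yield
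\[
\OPT_{n,k}-\DP_{m,k}\geq\frac1{2\sqrt q}\left(\frac{qc_0}{\delta}-\frac{c_0}2\right)-o(1)\geq\frac{c_0\sqrt q}{4\delta}-o(1).
\]
Since $\OPT_{n,k}\leq3k$, the loss for large $n$ is at least
\begin{equation}\label{eq:loss}
\frac{c_0\sqrt q}{13\,\delta k}.
\end{equation}

We distinguish three cases. If $\delta^2k\geq C_0$, let $q$ be the largest power of two not exceeding $\min\{s/2,\delta^2k/C_0\}$. Then $q$ is at least half of this minimum, and~\eqref{eq:loss} gives the theorem.

If $\delta^2k<C_0\leq k$, apply~\eqref{eq:loss} with $q=1$ and with $\delta$ replaced by $\sqrt{C_0/k}\in(\delta,1]$. This only gives the algorithm more buyers, and the loss is still $\Omega(1/\sqrt k)$.

If $k<C_0$, take $q=1$, $\lambda=1/12$ and $\mu=0$. As $m\leq2n$, the last part of Lemma~\ref{lem:gap} and Proposition~\ref{prop:value} give $\DP_{m,k}\leq2k$. The prophet serves one pair whenever there is one, and obtains at least $2k+(1-e^{-\lambda})^2-o(1)$. The loss is thus at least a positive absolute constant.
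\end{proof}

The last argument applies to every $k$ and, with $\lambda=1/(6\beta)$, to $m\leq\beta n$ for any $\beta\geq1$. It gives a loss of $\Omega(1/(\beta^2k))$ with two items. So no constant multiple of the market restores exponential decay in $k$.

\subsection{Proof of Lemma~\ref{lem:gap}}\label{sec:gap-proof}

We fix the index $i$ and omit it from the notation. We start with the last claim of the lemma. If the algorithm serves no buyer of this index, then $P-2|D|=0$. Otherwise, this quantity equals $-1$ just after the first such service, and each later arrival of this index increases it by at most $3$. When $\mu=0$ and $m\leq n/(6\lambda)$, the conditional expected number of later arrivals is at most $2\lambda m/n\leq1/3$. Hence $\EE[P-2|D|]\leq0$.

If $\delta>2^{-18}$, take $\lambda=1/12$ and $\mu=0$. The previous bound applies, while
\[
\EE[P^*]\geq2(1-e^{-1/12})^2-o(1)\geq2^{-7}-o(1)\geq c_0/\delta-o(1).
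\]

Now suppose that $\delta\leq2^{-18}$. Set
\[
\nu=2^{-11}/\delta\geq2^7,\qquad\lambda=\nu^2/2,\qquad\mu=16\nu.
\]
As $n\to\infty$, the counts of the premium and neutral types converge to independent Poisson variables, together with all moments. We use the following fact: a centered signed sum of independent Poisson variables with variance $V\geq1$ has fourth moment $3V^2+V\leq4V^2$.

\paragraph{The prophet.} Let $A_\pm$ and $Y_\pm$ count the premium and neutral buyers of each sign among $n$ buyers, and let $W=A_+-A_-$. Pair premium buyers with each other, and pair the excess with neutral buyers. This gives
\[
P^*\geq A_++A_--(W-Y_-)_+-(-W-Y_+)_+.
\]
In the limit, $S=W-Y_-+\mu$ is centered and has variance $\nu^2+16\nu\leq2\nu^2$. Thus $\EE[S^4]\leq16\nu^4$. Since $(x-\mu)_+\leq x^4/(8\mu^3)$ for all real $x$, the limit of $\EE[(W-Y_-)_+]$ is at most $2\nu^4/\mu^3=2^{-11}\nu$. By symmetry,
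\begin{equation}\label{eq:prophet}
\EE[P^*]\geq\nu^2-2^{-10}\nu-o(1).
\end{equation}

\paragraph{The online algorithm.} Now let $A_\pm$ and $W$ refer to all $m=\lceil(1+\delta)n\rceil$ buyers. Let $R$ be the number of rejected premium buyers. Let $J$ be the sum of the signs of the neutral buyers who are served. Then $|W+J|\leq|D|+R$, and so
\[
P-2|D|\leq A_++A_--R-|D|\leq A_++A_--|W+J|.
\]
Consider the window of the last $\lfloor2^{-14}n\rfloor$ buyers, and let $W'$ and $J'$ be its contributions to $W$ and $J$. The variable $W'$ is symmetric and independent of everything before the window. By convexity, $\EE|x+W'|\geq\EE|W'|$ for every real $x$. Hence
\[
\EE|W+J|\geq\EE|W'|-\EE|J'|.
\]
The limiting variance of $W'$ is $V=2^{-14}\nu^2\geq1$. By H\"older's inequality, the limit of $\EE|W'|$ is at least $V^{3/2}/(4V^2)^{1/2}=2^{-8}\nu$. On the other hand, $|J'|$ is at most the number of neutral buyers of this index in the window, whose mean is at most $2\mu\cdot2^{-14}=2^{-9}\nu$. Using $\delta\nu=2^{-11}$, we conclude that
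\[
\EE\big[P-2|D|\big]\leq(1+\delta)\nu^2-2^{-9}\nu+o(1)=\nu^2+2^{-11}\nu-2^{-9}\nu+o(1).
\]
Subtracting this from~\eqref{eq:prophet} leaves $2^{-11}\nu-o(1)=2^{-22}/\delta-o(1)$, which proves the lemma.\qed

\subsection{Non-Adaptive Prices}

For single-minded buyers, call a policy \emph{non-adaptive} if it has the following form. Before the first arrival, and possibly at random, it fixes a probability for each time and each buyer type. Each arriving buyer is independently declared \emph{willing} with the corresponding probability. A willing buyer is served exactly when her bundle is in stock. This class contains all static item prices and bundle prices. It also contains all price schedules that depend only on time, with ties broken independently at random.

\begin{theorem}\label{thm:static}
There are constants $c,k_0>0$ and a distribution $F$ of single-minded buyers, with three items and bundles of size two, such that the following holds for all $k\geq k_0$ and all sufficiently large $n$. For every $m$, every non-adaptive policy on $m$ buyers has expected value at most $(1-c/\sqrt k)\,\OPT_{n,k}(F)$.
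\end{theorem}
\begin{proof}
A buyer of type $i\in\{1,2,3\}$ has value $1$ for the bundle of the two items other than $i$. Each type has probability $1/6$, and with probability $1/2$ the buyer wants nothing. Then $\OPT_{n,k}(F)\to\lfloor3k/2\rfloor$ as $n\to\infty$. If $N_i$ buyers of type $i$ are served, feasibility means that $N_i+N_j\leq k$ for $i\neq j$. For every $i$, the value is therefore at most
\begin{equation}\label{eq:triangle}
\min\{k+N_i,\ 2k-N_i\}=3k/2-|N_i-k/2|.
\end{equation}

Condition on the schedule. Let $\pi_{t,i}\leq1/6$ be the probability that buyer $t$ has type $i$ and is willing. Let $t^*$ be the first time at which $\sum_{t\leq t^*}\pi_{t,i}\geq k/2$ for some $i$, and relabel the types so that this holds for $i=1$. If there is no such time, set $t^*=m$. We call these the first and the second case. Let $A_i$ count the willing buyers of type $i$ up to time $t^*$, so that $\EE[A_i]\leq k/2+1/6$. Let $E$ be the event that $A_2,A_3\leq k/2-\sqrt k$ and, in the first case, that also $A_1\geq k/2+\sqrt k$.

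We claim that the value is at most $3k/2-\sqrt k$ on $E$. In the second case, $N_2\leq k/2-\sqrt k$. In the first case, either all $A_1$ buyers are served, or one of them finds an item sold out, which forces $N_1\geq k-\max\{A_2,A_3\}$. Either way $N_1\geq k/2+\sqrt k$. The claim follows from~\eqref{eq:triangle}.

It remains to bound $\PP[E]$ from below. Let $\zeta=10/\sqrt k$. Each buyer $t\leq t^*$ has four possible outcomes: willing and of type $1$, $2$ or $3$, or none of these. Let $\QQ$ be the product measure that gives the first three outcomes the probabilities $(1+\zeta)\pi_{t,1}$, $(1-\zeta)\pi_{t,2}$ and $(1-\zeta)\pi_{t,3}$. For large $k$, under $\QQ$ each $A_i$ has variance at most $k$, and $A_2,A_3$ have means at most $k/2-4\sqrt k$. In the first case, $A_1$ has mean at least $k/2+5\sqrt k$. Chebyshev's inequality gives $\QQ[E]\geq1-2/9-1/16\geq1/2$.

Write $\pi_t=\sum_i\pi_{t,i}\leq1/2$. The likelihood ratio satisfies
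\[
\EE\left[\Big(\frac{d\QQ}{d\PP}\Big)^2\right]\leq\prod_{t\leq t^*}\left(1+\zeta^2\pi_t+\frac{\zeta^2\pi_t^2}{1-\pi_t}\right)\leq\exp\Big(2\zeta^2\sum_{t\leq t^*}\pi_t\Big)\leq e^{400}.
\]
By the Cauchy--Schwarz inequality, $\PP[E]\geq e^{-400}/4$. Since the value never exceeds $3k/2$, its expectation is at most $3k/2-\Omega(\sqrt k)$, uniformly over $m$ and over schedules. Comparing with $\lfloor3k/2\rfloor$ proves the theorem.
\end{proof}

\section{Final Remarks}

A small increase in demand breaks the square-root barrier in every i.i.d.\ market with bundles of bounded size. The exponential rate and the sufficiency of a static price, both established in~\cite{CPV26} for one item, fail already for bundles of size two. In these markets the additional buyers are useful because they let the seller decline some profitable sales, at no cost against the benchmark, in order to keep the inventories in balance.

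Our bounds leave a factor $O(\ln s)$ for i.i.d.\ buyers, and a further logarithmic factor in $k$ for non-identical buyers. The absolute constants are far apart, so the results identify rates and do not give useful numerical guarantees for small $k$. It would also be interesting to know whether the rate $1/(\delta k)$ can be attained with dynamic item prices instead of bundle prices, or by a seller who does not know the distribution.

\end{document}
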